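# Sharp Moment Conditions and Worst-Case Rates of Convergence for Fixed-Design SABL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geweke and Durham (2017) state that the sequential Monte Carlo algorithm underlying SABL is asymptotically normal whenever the second-moment conditions of importance sampling hold between all pairs of its distributions. This paper shows that the statement is false, even for three beta distributions and Gaussian random walk Metropolis moves, and determines what the conditions do imply. The setting is theirs: a fixed design with $L$ cycles, multinomial resampling, and $N\to\infty$ particles. For bounded functions of interest, Gaussian random walk moves and $L\ge2$, the guaranteed rate is $N^{-1/2}$ under power tempering, $N^{-1/3}$ under data tempering for almost every data set, and $N^{-1/2^L}$ under data tempering for every data set. Examples with one parameter show that the last two exponents cannot be improved. In those two cases asymptotic normality is guaranteed by weight moments of order $p$ exactly when $p\ge L+1$ and $p\ge 1/(1-2^{-1/L})$, respectively. The paper also gives sharp exponents for unbounded functions of interest at a given data set, and a local integrability condition that restores the original statement for Gaussian random walk moves.

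## 1 Introduction

A sequential Monte Carlo (SMC) sampler carries particles from a prior distribution to a posterior distribution through cycles of reweighting, resampling and Markov chain moves (Gilks and Berzuini 2001; Del Moral et al. 2006). The sequentially adaptive Bayesian learning (SABL) algorithm of Geweke and Durham (2017), hereafter GD, is a sampler of this kind. It chooses its design in a first pass and holds the design fixed in a second. Its numerical standard errors rest on a central limit theorem for the second pass.

Central limit theorems for SMC are available for bounded weights (Del Moral 2004) and under recursive conditions that involve the Markov kernels (Chopin 2004; Douc and Moulines 2008; see also Rohrbach and Jack 2022). Weights can be unbounded in simple models, and the recursive conditions are hard to check. GD therefore propose weak sufficient conditions in which the Markov kernels do not appear. These are the conditions of Geweke (1989) for importance sampling, imposed on every pair of distributions in the sequence. GD's Proposition 2 asserts that they imply consistency and asymptotic normality.

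The assertion of asymptotic normality fails. It fails for the posterior mean along the sequence Beta(7,7), Beta(4,7), Beta(4,4), with any fixed positive number of Gaussian random walk Metropolis steps and any proposal variances. A rare particle receives a large weight and is copied many times. The random walk then carries some of the copies to a place where the next weight is large. Pairwise conditions evaluate both weights at the same point, and so they miss this product.

This paper determines how large the effect can be. Under GD's conditions the worst-case exponent of $N$ halves with every cycle of data tempering, even when all relative effective sample sizes are close to one. Excluding a null set of data stops the decline: for bounded functions and Gaussian random walk moves the exponent is then $1/3$ for every $L\ge2$. Power tempering keeps the exponent $1/2$ for bounded functions, but guarantees only $1/4$ for the other functions that the conditions admit. We find the corresponding exponents for every moment order $p\ge2$. They show exactly how far boundedness of the weights can be relaxed to pairwise moment conditions. Table 1 collects the results.

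The closest positive result for unbounded weights appears to be that of Marion et al. (2018); see also Le Fay et al. (2026). Marion et al. obtain root-$N$ accuracy for bounded functions from second moments of successive weights. They require each Markov chain to mix to within total variation $1/(8NL)$ from a warm start, so its length grows with $N$. The examples here show that some growth is necessary. Our upper bounds use no mixing assumption.

Several of the tools are standard. The error decomposition and the central limit argument in Lemma 1 are those of the SMC literature just cited. The Hölder step in Lemma 3 is a form of the weak triangle inequality for Rényi divergences, whose repeated use causes a similar geometric loss in group privacy (Mironov 2017). The time reversal in the proof of Proposition 3 is the one used by Neal (2001) and Del Moral et al. (2006). To the best of our knowledge the counterexamples, the almost-everywhere rates and the sharpness of the exponents are new.

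Section 2 states the algorithm and the conditions. Section 3 treats a given data set and Section 4 treats almost every data set. Section 5 presents the examples, Section 6 concludes, and Section 7 contains the proofs.

## 2 The algorithm and the moment conditions

Let $\Theta\subseteq\mathbb R^m$. The distributions $\Pi_0,\ldots,\Pi_L$ have densities $\pi_\ell\propto k^{(\ell)}$ that are positive and finite on $\Theta$. The prior is $\Pi_0$ and the posterior is $\Pi_L$. Write $\Pi_\ell f=\int f\,d\Pi_\ell$, and define the normalized weights
$$W_{\ell j}=\pi_j/\pi_\ell,\qquad w_\ell=W_{\ell-1,\ell}.$$
Densities and weights are zero outside $\Theta$. The function of interest is $g$, and $\bar g=\Pi_Lg$.

### 2.1 Overview

The object of study is GD's Algorithm 1. Its design consists of the distributions $\Pi_\ell$ and Markov kernels $R_\ell$ that leave $\Pi_\ell$ invariant. The design does not depend on $N$.

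**Algorithm 1** *(Fixed-design SMC.)* Start with $N$ independent draws from $\Pi_0$. In cycle $\ell=1,\ldots,L$:

- Correction (C) phase: give each particle $\theta$ the weight $w_\ell(\theta)$.
- Selection (S) phase: draw $N$ particles independently, with probabilities proportional to the weights.
- Mutation (M) phase: move the selected particles independently according to $R_\ell$.

Report the average $\bar g_N$ of $g$ over the final particles.

We call $\bar g_N$ *asymptotically normal* if $N^{1/2}(\bar g_N-\bar g)$ converges in distribution to a centered normal law, possibly degenerate. We say that the error is *slower than* $N^{-\gamma}$ if $N^\gamma|\bar g_N-\bar g|\to\infty$ in probability. These statements refer to simulation error, with the data held fixed.

### 2.2 The correction and mutation phases

Under *power tempering* $k^{(\ell)}=k^{(0)}(k^*)^{r_\ell}$, where $k^*$ is the likelihood and $0=r_0<\cdots<r_L=1$. Under *data tempering* the data $y=(y_1,\ldots,y_L)$ are divided into blocks and $k^{(\ell)}=k^{(0)}u_1\cdots u_\ell$, where $u_\ell(\theta)$ is the density of block $y_\ell$ given $y_{1:\ell-1}$ and $\theta$.

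A random walk Metropolis step with target density $\pi$ acts on functions by
$$Sf(x)=\rho(x)f(x)+Af(x),\qquad Af(x)=\int_\Theta\varphi(z-x)\min\Big\{1,\frac{\pi(z)}{\pi(x)}\Big\}f(z)\,dz.\tag{1}$$
Here $\varphi$ is a nonsingular centered Gaussian density and $\rho=1-A1$ is the rejection probability. The M phase is *Gaussian* if each $R_\ell$ is a product of finitely many such steps with target $\pi_\ell$, and there is at least one. Proposal variances may differ between steps. This is the form of SABL's default M phase in its second pass.

### 2.3 Formal conditions

Throughout, $p\ge2$ is real and $\lambda=1-1/p$.

**Condition 1** *(Pairwise moments of order $p$.)*

(a) $\Pi_\ell W_{\ell j}^p<\infty$ for $0\le\ell<j\le L$.

(b) $\Pi_\ell|gW_{\ell L}|^p<\infty$ for $0\le\ell\le L$.

At $p=2$ this is GD's Condition 1. For bounded $g$, (a) implies (b). The population relative effective sample size of the pair $(\ell,j)$ is $RESS_{\ell j}=1/\Pi_\ell W_{\ell j}^2$.

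## 3 Rates of convergence for a given data set

### 3.1 Upper and lower bounds

**Proposition 1** *(Guaranteed rate.) Assume Condition 1, and let the $R_\ell$ be any invariant kernels. Define $\gamma$ as follows.*

*(a) For an arbitrary sequence of distributions, $\gamma=\lambda^L$ for bounded $g$ and $\gamma=\lambda^{L+1}$ for general $g$.*

*(b) For power tempering, $\gamma=\lambda$ for bounded $g$ and $\gamma=\lambda^2$ for general $g$.*

*If $\gamma\ge1/2$ then $\bar g_N$ is asymptotically normal. Otherwise $\bar g_N-\bar g=O_P(N^{-\gamma})$.*

**Proof.** See Section 7. ■

**Proposition 2** *(Sharpness of the rate.) Fix $p$, $L$, $\delta>0$ and $RESS^*<1$. Take any of the four cases of Proposition 1 in which $\gamma<1/2$, and in case (b) fix any schedule $r_0,\ldots,r_L$. There is an instance of that case, with $\Theta\subset\mathbb R$ bounded, such that Condition 1 holds, every $RESS_{\ell j}$ exceeds $RESS^*$, and for every Gaussian M phase the error is slower than $N^{-\gamma-\delta}$. In case (a) the instance uses data tempering, and its bounded function of interest is $g(\theta)=\theta$.*

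**Proof.** See Section 7. ■

### 3.2 Discussion

The error is governed by the functions
$$f_L=g-\bar g,\qquad f_{\ell-1}=Q_\ell f_\ell,\qquad\text{where } Q_\ell f=w_\ell\,R_\ell f.\tag{2}$$
Asymptotic normality holds when $f_\ell\in L^2(\Pi_\ell)$ for all $\ell$. If the M phase does nothing then $f_\ell=W_{\ell L}(g-\bar g)$. If it draws exactly from $\Pi_\ell$ then $f_\ell=0$ for $\ell<L$. Second moments therefore suffice at both extremes, and the failure comes from kernels that mix partially.

The theorems of Douc and Moulines (2008), which retain the kernels in their hypotheses, are not affected. Neither are GD's assertion of consistency and their result for bounded weights.

## 4 Rates of convergence for almost every data set

### 4.1 Upper and lower bounds

The instances in Proposition 2 use observations at which the likelihood has a nonintegrable pole. To see how much of the loss is due to exceptional data, let $y$ have its prior predictive distribution. "Almost every $y$" refers to this distribution.

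**Condition 2** *(Sequential design.)*

(a) The C phase uses data tempering with fixed blocks. The densities $u_\ell$ are positive and jointly measurable in $(\theta,y_{1:\ell})$.

(b) The M phase is Gaussian. The number of steps and the proposal variances in cycle $\ell$ are measurable functions of $y_{1:\ell}$.

**Proposition 3** *(Guaranteed rate for almost every data set.) Assume Condition 2 and let*
$$\gamma=\frac{p-1}{p-1+\min(L,p)}.\tag{3}$$
*For almost every $y$ at which Condition 1(a) holds, the following is true for all bounded $g$. If $p\ge L+1$ then $\bar g_N$ is asymptotically normal. Otherwise $\bar g_N-\bar g=O_P(N^{-\gamma})$.*

**Proof.** See Section 7. ■

**Proposition 4** *(Sharpness for almost every data set.) Let $p<L+1$, so that $\gamma<1/2$ in (3). There is a model with $\Theta\subset\mathbb R$ and $g(\theta)=\operatorname{sign}\theta$ that satisfies Condition 2(a), and satisfies Condition 1 for every $y$, with the following property. For every M phase satisfying Condition 2(b) and almost every $y$, the error is slower than $N^{-\gamma-\delta}$ for all $\delta>0$. When $p=2$ this holds for every $y$ and every Gaussian M phase.*

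**Proof.** See Section 7. ■

Thus there is a Bayesian model in which GD's conditions hold and asymptotic normality fails whatever data are observed. Moreover, no fixed moment order guarantees normality for all $L$, even almost surely.

### 4.2 Locally integrable weights

For a Gaussian M phase, GD's statement can be restored without higher moments.

**Condition 3** *(Local integrability.)* For $0\le\ell<j\le L$,
$$\sup_{x\in\mathbb R^m}\int_{|z-x|\le1}W_{\ell j}(z)\,dz<\infty.$$

**Proposition 5** *(Asymptotic normality with second moments.) Assume Condition 1 with $p=2$, Condition 3, and a Gaussian M phase. Then $\bar g_N$ is asymptotically normal.*

**Proof.** See Section 7. ■

Condition 3 covers GD's leading example of unbounded weights, which is data tempering for a normal sample with unknown mean and variance, provided there are no ties. The likelihood of one observation integrates to one over the mean, and the likelihood of two or more distinct observations is bounded.

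Condition 3 also holds for almost every data set when $\Theta$ has finite volume. Under data tempering, Tonelli's theorem shows that $\int_\Theta u_{\ell+1}\cdots u_j\,d\theta$ is finite for almost every $y$. Under power tempering, use in addition $(k^*)^r\le1+k^*$ for $0\le r\le1$. A counterexample with either form of tempering and a Gaussian M phase must therefore use exceptional data or a parameter space of infinite volume. Section 5 provides both kinds.

## 5 Examples

### 5.1 Three beta distributions

Let $\Theta=(0,1)$, $L=2$, $g(\theta)=\theta$, and
$$k^{(0)}=\theta^6(1-\theta)^6,\qquad k^{(1)}=\theta^3(1-\theta)^6,\qquad k^{(2)}=\theta^3(1-\theta)^3.\tag{4}$$
This is data tempering with six centered normal observations, all equal to zero. The first three have standard deviation $\theta$ and the last three have standard deviation $1-\theta$. The three ratios $(k^{(j)})^2/k^{(\ell)}$ are $(1-\theta)^6$, $\theta^3$ and $1$, so Condition 1 holds with $p=2$.

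**Proposition 6** *(Beta counterexample.) For the sequence (4) and every Gaussian M phase, the error is slower than $N^{-\gamma}$ for all $\gamma>3/7$. In particular $\bar g_N$ is not asymptotically normal.*

**Proof.** See Section 7. ■

Informally, the smallest initial particle is near $d=N^{-1/7}$ and is copied about $d^{-3}$ times. A fraction of order $d^{1/2}$ of the copies jump to within $d^{1/2}$ of the right endpoint, and each of these is copied about $d^{-3/2}$ times. One initial particle thus has about $d^{-4}=N^{4/7}$ descendants, which exceeds $N^{1/2}$.

### 5.2 A chain of poles

The next example repeats the mechanism in every cycle. Let $\Theta$ be $(-L-2,L+2)$ with the nonzero integers removed, and put $d_j(\theta)=|\theta^2-j^2|$. For positive integers $\alpha$ and $\beta$ define
$$k^{(\ell)}=\big[(L+2)^2-\theta^2\big]^\alpha\prod_{j=1}^{L+1}d_j^{p\beta}\prod_{j=1}^{\ell}d_j^{-\beta},\qquad g_1=\theta,\qquad g_2=\theta\,d_{L+1}^{-\beta}.\tag{5}$$
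The factor $d_j^{-\beta}$ is proportional to the likelihood of $\beta$ centered normal observations with standard deviation $d_j$, all equal to zero. When $p=2$ and $\beta$ is even, every density is a polynomial. This example proves Proposition 2.

### 5.3 A model that needs no exceptional data

Suppose $p-1<L\le\lceil p\rceil$ and put $\mu=\min(L,p)$. For each *level* $n\ge1$ let
$$b=2^n,\qquad b_1=\lceil b^{\mu-L+1}\rceil,\qquad b_2=\cdots=b_L=b.$$
Since $0<\mu-L+1\le1$, we have $b_1\le b$ and $b^\mu\le b_1\cdots b_L\le2b^\mu$. When $p=2$, simply $L=2$ and $b_1=b_2=b$.

A *site* of level $n$ is a vector $(i_1,\ldots,i_L)$ with $i_j\in\{1,\ldots,b_j\}$. List the sites of all levels, and give each in turn $L$ consecutive intervals from $(2,3),(4,5),(6,7),\ldots$. These are its *cells* $1,\ldots,L$. The space $\Theta$ consists of the cells and their reflections about zero, and the prior and likelihood are even in $\theta$. On cell $j$ of a site of level $n$ the prior kernel equals
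$$v_j=\frac{b^{1-p}}{n^2\,b_j\cdots b_L}.\tag{6}$$

The observations lie in $(0,1]$. A site is *alive at time $j$* if $\lceil b_ky_k\rceil=i_k$ for all $k\le j$, and every site is alive at time $0$. If $\theta$ is in cell $j$ of a site that is alive at time $j-1$, the conditional density of $y_j$ is
$$u_j(\theta)=\tfrac12+\tfrac12\,b_j\,\mathbf 1\{\lceil b_jy_j\rceil=i_j\}.\tag{7}$$
For all other positive $\theta$ it is $1$.

Whatever the data, one site of each level is alive at time $L$, and its cells receive large weights one after another. The prior has very heavy tails. This example proves Proposition 4.

## 6 Conclusions

Pairwise second moments of the weights make fixed-design SMC consistent, but they do not make it asymptotically normal. Under data tempering the moment order needed for a guarantee grows linearly with the number of cycles, both for every data set and for almost every data set. Under power tempering it does not depend on the number of cycles, which adds to GD's case for power tempering. With a Gaussian M phase, local integrability of the weights can be checked in place of higher moments.

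These are worst-case results, and they do not suggest that GD's empirical results are in error. They concern multinomial resampling and designs that do not change with $N$. The sharp almost-everywhere exponent for unbounded $g$ is not determined here.

## 7 Proofs of propositions

Constants $c,C>0$ may change from line to line. They may depend on the model, the data and the design, but not on $N$ or on the scale parameters $d$, $D$ and $n$ used below. We write $a\asymp b$ for $cb\le a\le Cb$.

Let $\eta_\ell$ be the empirical distribution of the particles after cycle $\ell$. Given the earlier cycles, these particles are independent with common law $\nu_\ell$, where $\nu_0=\Pi_0$ and $\nu_\ell f=\eta_{\ell-1}Q_\ell f/\eta_{\ell-1}w_\ell$. Put
$$Z_0=1,\qquad Z_\ell=Z_{\ell-1}\,\eta_{\ell-1}w_\ell,\qquad \Delta_\ell=(\eta_\ell-\nu_\ell)f_\ell.$$
Then $Z_\ell\nu_\ell=Z_{\ell-1}\eta_{\ell-1}Q_\ell$ and $\Pi_{\ell-1}Q_\ell=\Pi_\ell$. Hence $\Pi_\ell f_\ell=0$, and telescoping gives
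$$\bar g_N-\bar g=\sum_{\ell=0}^L\frac{Z_\ell}{Z_L}\,\Delta_\ell.\tag{8}$$

**Lemma 1** *Let $g\in L^1(\Pi_L)$.*

*(a) Each $Z_\ell$ converges to $1$ in probability.*

*(b) If $f_\ell\in L^s(\Pi_\ell)$ with $1<s\le2$, then $\Delta_\ell=O_P(N^{-(1-1/s)})$.*

*(c) If $f_\ell\in L^2(\Pi_\ell)$ for all $\ell$, then $\bar g_N$ is asymptotically normal.*

**Proof.** The variable $Z_\ell$ is determined by the cycles before $\ell$. By induction, $E[Z_\ell\eta_\ell f]=E[Z_\ell\nu_\ell f]=\Pi_\ell f$ for $f\in L^1(\Pi_\ell)$. Split $f$ according to whether $|f|>t$. Conditional independence, the Cauchy–Schwarz inequality and $EZ_\ell=1$ give
$$E\big[Z_\ell|(\eta_\ell-\nu_\ell)f|\big]\le2\,\Pi_\ell\big(|f|\mathbf 1_{|f|>t}\big)+\Big[N^{-1}\Pi_\ell\big(f^2\mathbf 1_{|f|\le t}\big)\Big]^{1/2}.\tag{9}$$
The left side therefore tends to zero for every integrable $f$. By induction on $\ell$, both $Z_\ell\nu_\ell f$ and $Z_\ell\eta_\ell f$ converge in mean to $\Pi_\ell f$. Taking $f=1$ proves (a), and it follows that $\nu_\ell f\to\Pi_\ell f$ in probability. Taking $t=N^{1/s}$ in (9) proves (b).

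For (c), apply the convergence of $\nu_\ell$ to $f_\ell$, $f_\ell^2$ and $f_\ell^2\mathbf 1_{|f_\ell|>t}$. The conditional variance of $N^{1/2}\Delta_\ell$ tends to $\Pi_\ell f_\ell^2$ and the conditional Lindeberg condition holds, both in probability. Its conditional characteristic function thus converges in probability to that of a centered normal law with this variance. Conditioning successively on the cycles shows that the $N^{1/2}\Delta_\ell$ converge jointly to independent normal variables. Now use (8) and (a). ■

**Lemma 2** *Let $0<\gamma'<\gamma''\le1/2$. Suppose that $\Delta_\ell=O_P(N^{-\gamma''})$ for all $\ell\ge1$, and that*
$$N\,\Pi_0\big(|f_0|\ge cN^{1-\gamma'}\big)\to\infty.$$
*Then the error is slower than $N^{-\gamma}$ for every $\gamma>\gamma'$.*

**Proof.** Write $q(X,h)=\sup_xP(x\le X\le x+h)$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that for independent copies $X_i$ of $X$,
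$$q(X_1+\cdots+X_N,h)\le C_0\,[N(1-q(X,h))]^{-1/2},$$
where $C_0$ is an absolute constant.

Take $X=f_0(\theta)$ with $\theta\sim\Pi_0$, and put $t=cN^{1-\gamma'}$. An interval of length $t/4$ cannot meet both $\{|x|\ge t\}$ and $\{|x|\le t/2\}$. Hence
$$N\big(1-q(X,t/4)\big)\ge N\min\{P(|X|\ge t),\,P(|X|\le t/2)\}\to\infty.$$
Since $N\Delta_0=X_1+\cdots+X_N$, it follows that $P(|\Delta_0|\le t/(8N))\to0$. The other terms of (8) are $O_P(N^{-\gamma''})$, and $Z_L\to1$ in probability. ■

**Lemma 3** *Suppose $g\in L^{s_L}(\Pi_L)$ with $1<s_L\le\infty$, and $w_\ell\in L^{p_\ell}(\Pi_{\ell-1})$ with $1<p_\ell\le\infty$. Then $f_\ell\in L^{s_\ell}(\Pi_\ell)$, where*
$$1-\frac1{s_\ell}=\Big(1-\frac1{s_L}\Big)\prod_{j>\ell}\Big(1-\frac1{p_j}\Big).\tag{10}$$

**Proof.** Suppose $f_\ell\in L^s(\Pi_\ell)$. Invariance and Jensen's inequality give $R_\ell f_\ell\in L^s(\Pi_\ell)$. Write
$$f_{\ell-1}=w_\ell^{1-1/s}\cdot w_\ell^{1/s}R_\ell f_\ell.$$
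Under $\Pi_{\ell-1}$ the first factor is in $L^{p_\ell/(1-1/s)}$ and the second is in $L^s$. By Hölder's inequality the product is in $L^{s'}$, where $1/s'=1/s+(1-1/s)/p_\ell$. Equivalently, $1-1/s'=(1-1/s)(1-1/p_\ell)$. ■

The last lemma prevents cancellation in the examples. Let $\mathcal C$ denote the odd functions that are nonnegative on the positive half-line.

**Lemma 4** *Let $\pi$ be an even density that is positive on a symmetric set $\Theta\subset\mathbb R$. Suppose every point of $\Theta$ lies within a fixed distance of a unit interval disjoint from $\Theta$. Let $R$ be a nonempty finite product of steps (1) with target $\pi$. If $f\in\mathcal C$ is $\pi$-integrable, then $Rf\in\mathcal C$ and, with $c$ independent of $f$ and $x$,*
$$Rf(x)\ge cf(x)\qquad(x>0),\tag{11}$$
$$Rf(x)\ge c\int_{z\ge1,\ |z-x|\le3}\min\Big\{1,\frac{\pi(z)}{\pi(x)}\Big\}f(z)\,dz\qquad(x\ge1).\tag{12}$$

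**Proof.** Consider one step $S$ with proposal variance $\sigma^2$. By symmetry $Sf$ is odd. Since $\varphi(z+x)=\varphi(z-x)e^{-2xz/\sigma^2}$, for $x>0$ we have
$$Sf(x)=\rho(x)f(x)+\int_0^\infty\varphi(z-x)\big(1-e^{-2xz/\sigma^2}\big)\min\Big\{1,\frac{\pi(z)}{\pi(x)}\Big\}f(z)\,dz.$$
Both terms are nonnegative. Proposals outside $\Theta$ are rejected, so $\rho\ge c$. This proves the lemma for one step. For $R=S_1\cdots S_K$, apply the one-step form of (11) to $S_1,\ldots,S_{K-1}$ to obtain $Rf\ge cS_Kf$ on the positive half-line. ■

**Proposition 1.** *(Guaranteed rate.)*

**Proof.** Take $s_L=\infty$ for bounded $g$. Otherwise take $s_L=p$, as Condition 1(b) permits. In case (a), Lemma 3 applies with every $p_\ell=p$.

In case (b), put $p_\ell=(p-r_{\ell-1})/(r_\ell-r_{\ell-1})$. Then $\Pi_{\ell-1}w_\ell^{p_\ell}$ is a constant multiple of $\int k^{(0)}(k^*)^p$, which is finite by Condition 1(a) for the pair $(0,L)$. The product in (10) telescopes:
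$$\prod_{j>\ell}\Big(1-\frac1{p_j}\Big)=\prod_{j>\ell}\frac{p-r_j}{p-r_{j-1}}=\frac{p-1}{p-r_\ell}.$$

In all four cases, therefore,
$$1-1/s_0=\gamma,\qquad 1-1/s_\ell>\gamma\quad(\ell\ge1).\tag{13}$$
The result follows from Lemma 1 and (8). ■

**Proposition 2.** *(Sharpness of the rate.)*

**Proof.** For case (a) use (5), with $g_1$ as the bounded function and $g_2$ as the general one. Each function $k^{(\ell)}(k^{(j)}/k^{(\ell)})^p$ is bounded, and remains so when multiplied by $|g_2|^p$. Hence Condition 1 holds. We have
$$RESS_{\ell j}=\frac{\big(\int k^{(j)}\big)^2}{\int k^{(\ell)}\cdot\int (k^{(j)})^2/k^{(\ell)}}.$$
Each integrand is $[(L+2)^2-\theta^2]^\alpha$ times a bounded function that is continuous and positive at zero. After normalization the first factor converges weakly to a point mass at zero as $\alpha\to\infty$. Thus $RESS_{\ell j}\to1$, and for any $\beta$ we can fix $\alpha$ so that every $RESS_{\ell j}>RESS^*$.

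The densities and weights are even and $g_1,g_2\in\mathcal C$. Therefore $\bar g=0$, and every $f_\ell\in\mathcal C$ by Lemma 4. For small $D>0$ put $D_j=D^{\lambda^j}$ for $j\ge0$, and define
$$e_j=D_{j-1}^{1/(p\beta)},\qquad I_j=(j+e_j,\ j+2e_j)\qquad(1\le j\le L+1).$$
On $I_j$ we have $d_j\asymp e_j$, and $d_i\asymp1$ for $i\ne j$. Consequently $\pi_0\asymp D$ on $I_1$, $g_2\asymp D_{L+1}/D_L$ on $I_{L+1}$, and for $1\le j\le L$,
$$w_j\asymp D_j/D_{j-1}\ \text{ on }I_j,\qquad \pi_j\asymp D_j\ \text{ on }I_j\cup I_{j+1}.$$
By (12),
$$\inf_{I_j}f_{j-1}\ge c\,\frac{D_j}{D_{j-1}}\,e_{j+1}\inf_{I_{j+1}}f_j\qquad(1\le j\le L).\tag{14}$$

For $g_2$, iterate (14) from $j=L$. For $g_1$, (11) gives $f_{L-1}\ge cD_L/D_{L-1}$ on $I_L$, and we iterate from $j=L-1$. Since $e_j\ge D^{1/\beta}$, in both cases
$$f_0\ge cD^{\gamma-1+L/\beta}\ \text{ on }I_1,\qquad \Pi_0(I_1)\ge cD^{1+1/\beta}.\tag{15}$$
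Choose $D$ so that $D^{1+2/\beta}=1/N$. Then $N\Pi_0(I_1)\to\infty$. Because $D\ge1/N$, on $I_1$ we have $f_0\ge cN^{1-\gamma'}$ with $\gamma'=\gamma+(L+2)/\beta$.

By (13) and Lemma 1 there is $\gamma''\in(\gamma,1/2]$, independent of $\alpha$ and $\beta$, such that $\Delta_\ell=O_P(N^{-\gamma''})$ for all $\ell\ge1$. Choose $\beta$ so that $\gamma'<\min(\gamma'',\gamma+\delta)$, and apply Lemma 2.

In case (b) only general $g$ can have $\gamma<1/2$. Take the prior and $g_2$ from the one-cycle version of (5), and introduce $k^*=d_1^{-\beta}$ with the given schedule. In $k^{(\ell)}(k^{(j)}/k^{(\ell)})^p$ the exponent of $d_1$ is $\beta[p(1-r_j)+(p-1)r_\ell]\ge0$. Condition 1 and the bound on $RESS_{\ell j}$ follow as before. Applying (11) in cycles $1,\ldots,L-1$ gives $f_0\ge cW_{0L}R_Lg_2$ on the positive half-line. Hence the one-cycle version of (15) holds, with $\gamma=\lambda^2$. The rest of the argument is unchanged. ■

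**Proposition 3.** *(Guaranteed rate for almost every data set.)*

**Proof.** Let $F_\ell=Q_{\ell+1}\cdots Q_L1$, so that $|f_\ell|\le2\|g\|_\infty F_\ell$. We show that for almost every $y$ satisfying Condition 1(a),
$$F_\ell\in L^{s}(\Pi_\ell)\quad\text{with}\quad s=1+\frac{p-1}{\min(L-\ell,\,p)}\qquad(0\le\ell<L).\tag{16}$$
Since $f_L$ is bounded, Lemma 1 and (8) then give the result. It suffices to treat $\ell=0$. For other $\ell$, condition on $y_{1:\ell}$ and regard $\Pi_\ell$ as the prior.

Let $E_y$ denote expectation over the data. The weight $w_j$ is $u_j$ divided by the predictive density of $y_j$. Hence for every $x\in\mathbb R^m$,
$$E_y[w_j(x)\mid y_{1:j-1}]\le1.\tag{17}$$

*The exponent $s=1+(p-1)/L$.* Let $x_0\sim\Pi_0$ and $x_j\sim R_j(x_{j-1},\cdot)$, and let $E_x$ denote expectation over this chain. Put $U=\prod_{j=1}^Lw_j(x_{j-1})$, so that $F_0(x_0)=E_x[U\mid x_0]$. By Jensen's inequality and the inequality of arithmetic and geometric means,
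$$\Pi_0F_0^s\le E_xU^s\le\frac1L\sum_{j=1}^LE_x\big[U\,w_j(x_{j-1})^{p-1}\big].$$
In the $j$th term, integrate out $y_L,\ldots,y_{j+1}$ in that order. The kernels $R_1,\ldots,R_{i-1}$ do not depend on $y_i$, so (17) removes one weight at each step. The conditional expectation of this term given $y_{1:j}$ is therefore at most
$$\Pi_0Q_1\cdots Q_{j-1}w_j^p=\Pi_{j-1}w_j^p.$$
The term is thus almost surely finite on the event that $\Pi_{j-1}w_j^p<\infty$.

*The exponent $s=1+\lambda$.* Let $\psi$ be the probability density proportional to $(1+|z|)^{-m-1}$, and define the Markov operator $Bh=(h+\psi*h)/2$ on $\mathbb R^m$. It does not depend on the data. For $h\ge0$, any step (1) satisfies $Sh\le h+\varphi*h$ on $\Theta$, whatever its target. Convolutions of Gaussian densities are Gaussian, and each is bounded by a multiple of $\psi$. Hence every finite product $P$ of such steps satisfies
$$Ph\le C\,Bh\quad\text{on }\Theta\qquad(h\ge0).\tag{18}$$
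It follows that $F_0\le CV$, where $V=w_1B(w_2B(\cdots Bw_L))$. By (17), $E_yV(x)\le1$ for every $x$. Thus $E_y\Pi_0BV\le1$, and $\Pi_0BV$ is almost surely finite.

Each step (1) is reversible. The adjoint $R_j^*$ of $R_j$ with respect to $\Pi_j$ therefore consists of the same steps in the opposite order. For $h\ge0$,
$$\Pi_{j-1}(hF_{j-1})=\Pi_j(hR_jF_j)=\Pi_j(F_jR_j^*h),$$
and so $\Pi_0(hF_0)=\Pi_LR_L^*\cdots R_1^*h$. Take $h=F_0^\lambda\le CV^\lambda$. Then (18), Jensen's inequality and Hölder's inequality give
$$\Pi_0F_0^{1+\lambda}\le C\,\Pi_LB(V^\lambda)\le C\,\Pi_0\big[W_{0L}(BV)^\lambda\big]\le C\big(\Pi_0W_{0L}^p\big)^{1/p}\big(\Pi_0BV\big)^\lambda<\infty.$$

The larger of the two exponents is the one in (16). ■

**Proposition 4.** *(Sharpness for almost every data set.)*

**Proof.** Suppose first that $L\le\lceil p\rceil$, and use the model of Section 5.3. By (6), the cells numbered $j$ at level $n$ have total unnormalized prior mass
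$$n^{-2}b^{1-p}\,b_1\cdots b_{j-1}\le2n^{-2}b^{\mu-p}\le2n^{-2}.$$
The prior is therefore proper.

Fix any $y$ and $\ell<j$. The ratio $k^{(j)}/k^{(\ell)}$ is at most one, except on cells $i\in\{\ell+1,\ldots,j\}$ of sites alive at time $i$ and on their reflections. On such a cell the ratio is at most $b_i$, and $k^{(\ell)}=v_i$. At each level there are $b_{i+1}\cdots b_L$ such sites, and
$$b_{i+1}\cdots b_L\,v_i\,b_i^p=n^{-2}(b_i/b)^{p-1}\le n^{-2}.$$
Hence
$$\int k^{(\ell)}\big(k^{(j)}/k^{(\ell)}\big)^p\le\int k^{(\ell)}+2L\sum_nn^{-2}.$$
Taking $\ell=0$ shows that every $k^{(j)}$ is integrable. The same bound then gives Condition 1 for every $y$.

Lemma 4 applies because the cells are separated by unit gaps. At level $n$ consider the site that is alive at time $L$. On its cell $j$ we have $w_j\ge cb_j$. For $j<L$, $k^{(j)}$ is at most $v_jb_j=v_{j+1}$ on cell $j$ and equals $v_{j+1}$ on cell $j+1$. The minimum in (12) is therefore one for a move from cell $j$ to cell $j+1$. Applying (11) in cycle $L$ and (12) in the earlier cycles gives $f_0\ge cb^\mu$ on cell 1. This cell has prior probability at least $cn^{-2}b^{-(p-1+\mu)}$.

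Given small $\varepsilon>0$, let $n$ be the largest level with $b^{p-1+\mu}\le N^{1-\varepsilon}$. Since $\mu/(p-1+\mu)=1-\gamma$, we have $b^\mu\ge cN^{1-\gamma-\varepsilon}$, and so
$$N\,\Pi_0\big(f_0\ge cN^{1-\gamma-\varepsilon}\big)\ge cN^\varepsilon/n^2\to\infty.$$

Because $L-1<\mu$, (16) and Lemma 1 give $\gamma''\in(\gamma,1/2]$ such that, for almost every $y$, $\Delta_\ell=O_P(N^{-\gamma''})$ for all $\ell\ge1$. When $p=2$ we have $L=2$ and $|f_1|\le w_2\in L^2(\Pi_1)$, so this holds with $\gamma''=1/2$ for every $y$ and every Gaussian M phase. Apply Lemma 2 with $\gamma'=\gamma+\varepsilon<\min(\gamma'',\gamma+\delta)$.

If $L>\lceil p\rceil$, use the model with $\lceil p\rceil$ cycles and append observations that are uniform on $(0,1]$ regardless of $\theta$. The added weights equal one, so $\gamma$ and the functions $F_\ell$ are unchanged, with $F_\ell=1$ in the added cycles. By (11), the added M phases change the lower bound on $f_0$ only by a constant factor. ■

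**Proposition 5.** *(Asymptotic normality with second moments.)*

**Proof.** Let $G_\ell=Q_{\ell+1}\cdots Q_L(1+|g|)$, so that $|f_\ell|\le CG_\ell$. By Lemma 1 it suffices to prove $G_\ell\in L^2(\Pi_\ell)$. This holds for $\ell=L$. Suppose it holds for all $j>\ell$.

Write $R_j=S_{j1}\cdots S_{jK_j}$, and let $A_{j\kappa}$ be the operator $A$ in (1) for the step $S_{j\kappa}$. Put $H_{j\kappa}=S_{j,\kappa+1}\cdots S_{jK_j}G_j$, which belongs to $L^2(\Pi_j)$. Using $Sh\le h+Ah$ at each step gives $R_jG_j\le G_j+\sum_\kappa A_{j\kappa}H_{j\kappa}$. Iterating over cycles,
$$G_\ell\le W_{\ell L}(1+|g|)+\sum_{j>\ell}\sum_\kappa W_{\ell j}\,A_{j\kappa}H_{j\kappa}.$$
The first term is in $L^2(\Pi_\ell)$ by Condition 1.

For any other term, drop the subscripts. The kernel $A$ has mass at most one and is symmetric with respect to $\Pi_j$. Therefore
$$\Pi_\ell\big[(W\,AH)^2\big]=\Pi_j\big[W(AH)^2\big]\le\Pi_j\big[W\,A(H^2)\big]=\Pi_j\big[H^2\,AW\big]\le\|\varphi*W\|_\infty\,\Pi_jH^2.$$
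Condition 3 and the decay of $\varphi$ imply that $\varphi*W$ is bounded. ■

**Proposition 6.** *(Beta counterexample.)*

**Proof.** The density $\pi_2$ is symmetric about $\bar g=1/2$. Lemma 4, applied after translation, gives $R_2f_2(\theta)\ge c(\theta-1/2)$ for $\theta>1/2$. The function $f_1=w_2R_2f_2$ is bounded on $(0,3/4]$. Hence
$$f_1(\theta)\ge c(1-\theta)^{-3}-C\qquad(\theta\in\Theta).$$

For small $d>0$ let $I=(d,2d)$ and $I'=(1-2d^{1/2},\,1-d^{1/2})$. On both intervals $\pi_1\asymp d^3$. Starting in $I$, the chain $R_1$ may reject all its proposals before the last and then jump to $I'$. Rejection probabilities are bounded below because $\Theta$ is bounded, so $R_1(x,I')\ge cd^{1/2}$ for $x\in I$. Since $(1-\theta)^{-3}\asymp d^{-3/2}$ on $I'$, we obtain $R_1f_1\ge c/d-C$ on $I$. Thus, for small $d$,
$$f_0\ge cd^{-4}\ \text{ on }I,\qquad\Pi_0(I)\asymp d^7.$$

Take $d=N^{-1/7+\varepsilon/4}$ with $0<\varepsilon<1/14$. Then $N\Pi_0(I)\to\infty$ and $f_0\ge cN^{4/7-\varepsilon}$ on $I$. Since $f_2$ is bounded and $|f_1|\le w_2\in L^2(\Pi_1)$, both $\Delta_1$ and $\Delta_2$ are $O_P(N^{-1/2})$. Lemma 2 applies with $\gamma'=3/7+\varepsilon$ and $\gamma''=1/2$, and $\varepsilon$ may be arbitrarily small. ■

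## References

Chopin N. 2004. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. Annals of Statistics 32: 2385–2411.

Del Moral P. 2004. Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications. New York: Springer.

Del Moral P, Doucet A, Jasra A. 2006. Sequential Monte Carlo samplers. Journal of the Royal Statistical Society Series B 68: 411–436.

Douc R, Moulines E. 2008. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. Annals of Statistics 36: 2344–2376.

Geweke J. 1989. Bayesian inference in econometric models using Monte Carlo integration. Econometrica 57: 1317–1340.

Geweke J, Durham G. 2017. Sequentially adaptive Bayesian learning algorithms for inference and optimization. Manuscript of October 2, 2017. All statements and numbering attributed to GD refer to this version.

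Gilks WR, Berzuini C. 2001. Following a moving target: Monte Carlo inference for dynamic Bayesian models. Journal of the Royal Statistical Society Series B 63: 127–146.

Le Fay Y, Chopin N, Vihola M. 2026. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Marion J, Mathews J, Schmidler SC. 2018. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.

Mironov I. 2017. Rényi differential privacy. Proceedings of the 30th IEEE Computer Security Foundations Symposium, 263–275.

Neal RM. 2001. Annealed importance sampling. Statistics and Computing 11: 125–139.

Rogozin BA. 1961. An estimate for concentration functions. Theory of Probability and Its Applications 6: 94–97.

Rohrbach PB, Jack RL. 2022. Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108.

&nbsp;

**Table 1:** Worst-case exponents under Condition 1 of order $p\ge2$, with a Gaussian M phase and $L\ge2$. The error is $O_P(N^{-\min(\gamma,1/2)})$, and no exponent below $1/2$ can be improved. Here $\lambda=1-1/p$.

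| Tempering | Data sets | Function $g$ | $\gamma$ | $\gamma$ at $p=2$ | Normality guaranteed exactly when |
|---|---|---|---|---|---|
| Power | Every | Bounded | $\lambda$ | $1/2$ | Always |
| Power | Every | General | $\lambda^2$ | $1/4$ | $p\ge2+\sqrt2$ |
| Data | Almost every | Bounded | $\dfrac{p-1}{p-1+\min(L,p)}$ | $1/3$ | $p\ge L+1$ |
| Data | Every | Bounded | $\lambda^L$ | $2^{-L}$ | $p\ge1/(1-2^{-1/L})$ |
| Data | Every | General | $\lambda^{L+1}$ | $2^{-L-1}$ | $p\ge1/(1-2^{-1/(L+1)})$ |
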